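# Risk-averse markets as risk-seeking planners in hydro-thermal electricity systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When markets for risk are complete, a risk-averse social plan for a hydro-thermal system is a competitive equilibrium. We ask which plan the market follows when the hydro generator is unhedged. The model has one reservoir, stagewise independent inflows, no spill or turbine limits, and a nested coherent risk measure whose risk set has a driest and a wettest element. If the generator's revenue falls as it releases more water, as it does under inelastic residual demand, then the equilibrium is unique and is the optimal plan of a risk-*seeking* planner. With arbitrary contracts, storage at every node lies between this plan and the risk-averse one.

We then study the long-horizon limit for smooth demand, a large capacity $K$, and the mean–AVaR measure with weight $\lambda$ bounded away from 1. The unhedged inelastic market empties the reservoir with a frequency of exact order $(\lambda+1/K)^3$, while for the risk-averse plan this frequency is exponentially small in $\lambda K$. As $\lambda\to0$ and $\lambda K\to\infty$, the market's rescaled storage has a Gamma limit of shape 3. In this limit, with symmetric inflows, the market loses four times as much risk-adjusted welfare as risk-neutral dispatch does.

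## 1 Introduction

In an electricity market with stored hydro energy, security of supply in a dry season depends on how much water the generators kept in the months before it. Regulators assess these decisions by comparing them with a planning model. Philpott, Ferris and Wets [11] identify the appropriate model for agents with nested coherent risk measures [1]. They show that a risk-averse social plan is a competitive equilibrium provided that an Arrow–Debreu security is traded for every inflow outcome. Related welfare theorems are given in [12] and [7]. When the securities are missing, equilibria can be inefficient and need not be unique [8].

Risk aversion is often offered as a reason why hydro generators conserve water. The examples in [11] do not all point this way. In one of them the market without risk trading reproduces the risk-averse plan. In the other two it stores less than that plan, and in one of these it stores less than a risk-neutral market would. This raises the question of whether the market without risk trading solves a planning problem of its own, and of what it does to the reservoir over many periods.

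We answer this question for one reservoir with stagewise independent inflows and monotone hydro revenue. If revenue decreases with release, the unique equilibrium maximizes social welfare under the *most favourable* distribution in the generator's risk set. If revenue increases with release, the unique equilibrium is the risk-averse plan. Whatever the shape of revenue and whatever contracts are traded, every equilibrium lies between these two plans at every node.

The long-run consequences are large. With a large capacity $K$, a risk-neutral market ends a period with an empty reservoir with a frequency of order $K^{-3}$. Suppose that a weight $\lambda$ is placed on average value at risk. A complete market then makes the frequency exponentially small in $\lambda K$. An unhedged inelastic market keeps it at order $\lambda^3$ or more and holds $O(1/\lambda)$ units of water on average, however large the reservoir is. We also obtain the limiting distributions of storage and the leading term of the welfare loss.

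The direction of this effect has been noticed before. Newbery and Stiglitz [10] show, for farmers choosing a technique, that the bias caused by missing risk markets depends on whether demand elasticity is above or below one. Cory-Wright and Zakeri [5] show in a two-stage auction that unhedged generators put extra weight on high-wind scenarios, and that risk trading reverses this. Rodilla *et al.* [13] study how hydro scheduling departs from the central plan when forward markets are incomplete. Closest to our subject is the model comparison [15], which finds that risk aversion can move competing hydro producers and a central planner in opposite directions. Brigatto *et al.* [4] study the effects of optimistic inflow forecasts in Brazil, and in our model the same optimism arises in equilibrium. To our knowledge, the multistage identification and uniqueness theorem, the nodewise bounds and the long-run laws under risk aversion are new.

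Monotone recursions for the price of a stored good are standard [6, 14]. The cotangent rule and the $K^{-2}$ cost that appear in Lemma 10 are what Brownian drift control [2] and bounds for large buffers [3] would suggest. We use them as tools and prove the form that we need.

Section 2 sets up the model and identifies the equilibrium, and section 3 applies the argument to the examples of [11]. Section 4 contains the long-run theorems, which use estimates proved in Appendix A. Section 5 treats a special case with many reservoirs, and section 6 concludes.

## 2 Multistage equilibrium with one reservoir

There are $T$ stages. In each stage after the first, the inflow takes one of the values $0<\omega_1<\dots<\omega_M$, where $M\ge2$, independently of the past and with probabilities $\nu_j>0$. Each node $n$ of the scenario tree that is not a leaf has children $n_1,\dots,n_M$, and the root is $n=0$.

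At node $n$ the hydro generator has $y(n)$ units of water. It releases $u(n)\ge0$ and stores $x(n)=y(n)-u(n)\in[0,K]$, so that $y(n_j)=x(n)+\omega_j$. The initial quantity $y(0)$ is a given point of $I=[\omega_1,K+\omega_M]$, and water left after stage $T$ has no value. As in [11], thermal plants and consumers have no intertemporal decisions, so their physical actions depend only on the current price.

**Assumption 1** *The hydro production function $g$ is concave and continuously differentiable on $[0,\infty)$, with $g(0)=0$ and $g'>0$. The net demand of the other agents at price $\pi$ is $P^{-1}(\pi)$, where $P$ is a continuous decreasing bijection of $(0,\infty)$.*

Market clearing therefore means that $u(n)>0$ and $\pi(n)=P(g(u(n)))$. The marginal social value of release is
$$\phi(u)=P(g(u))\,g'(u).$$
It is positive, continuous and strictly decreasing, with $\phi(0+)=\infty$. Up to a constant, the social welfare of a stage is $B(u)=\int_{\omega_1}^u\phi$.

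For probability vectors we write $\mu\preceq\eta$ if $\sum_{i\le j}\mu_i\ge\sum_{i\le j}\eta_i$ for all $j$, so that $\eta$ is the wetter of the two. We shall often use the identity
$$\sum_j(\mu_j-\eta_j)z_j=\sum_{j<M}\Big(\sum_{i\le j}(\mu_i-\eta_i)\Big)(z_j-z_{j+1}).\tag{1}$$

**Assumption 2** *The hydro generator's one-step risk set $\mathcal D$ is a compact convex set of strictly positive probability vectors. It contains a driest element $\mu^-$ and a wettest element $\mu^+$, meaning that $\mu^-\preceq\mu\preceq\mu^+$ for all $\mu\in\mathcal D$.*

**Example 1** The measure used in [11] is $(1-\lambda)\mathbb E+\lambda\,\mathrm{AVaR}_{1-\alpha}$. For $0\le\lambda<1$ and $0<\alpha<1$, its risk set consists of the vectors $(1-\lambda)\nu+\lambda\eta$, where $\eta$ is a probability vector with $\eta\le\nu/\alpha$. We obtain $\mu^+$ and $\mu^-$ by taking $\eta$ to be the upper and the lower $\alpha$-tail of $\nu$.

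If $\bar\omega$ is the mean of $\nu$, then $\mu^\pm$ has mean $\bar\omega\pm\lambda d_\pm$ for constants $d_\pm>0$. For each $j<M$, the sum $\sum_{i\le j}(\nu_i-\mu_i^+)$ is a positive constant times $\lambda$.

The generator may hold contracts. We denote its net receipts from them by $F(n)$, which as a price taker it regards as independent of its releases. Its risk-adjusted profit is defined recursively by
$$\theta(n)=\pi(n)g(u(n))+F(n)+\min_{\mu\in\mathcal D}\sum_j\mu_j\theta(n_j),\tag{2}$$
where the last term is omitted at the leaves.

**Definition 3** *A risked equilibrium with receipts $F$ is a feasible $(u,x)$ that maximizes $\theta(0)$ at the prices $\pi(n)=P(g(u(n)))$, these prices being held fixed.*

The case $F=0$ is the multistage risked equilibrium of [11]. An equilibrium with traded financial instruments, complete or not, also satisfies Definition 3. To see this, fix the generator's portfolio at its equilibrium level. Assumptions 1 and 2 are in force until the end of this section.

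**Lemma 4** *Let $(u,x)$ be feasible with $u>0$, and put $\pi(n)=P(g(u(n)))$ and $v(n)=\phi(u(n))$. Then $(u,x)$ is a risked equilibrium if and only if $x=0$ at the leaves and, at every other node, some $\mu(n)\in\mathcal D$ attains the minimum in (2) and satisfies*
$$x(n)>0\Rightarrow v(n)\le\sum_j\mu_j(n)v(n_j),\qquad x(n)<K\Rightarrow v(n)\ge\sum_j\mu_j(n)v(n_j).\tag{3}$$

**Proof.** Let $\mathcal Q$ be the set of node probabilities $Q$ with $Q(0)=1$ and $(Q(n_j))_j\in Q(n)\mathcal D$. It is compact and convex, and its elements are strictly positive. We have $\theta(0)=\min_{Q\in\mathcal Q}\mathcal L(x,Q)$, where
$$\mathcal L(x,Q)=\sum_nQ(n)\big(\pi(n)g(u(n))+F(n)\big)$$
is concave in $x$ and linear in $Q$. By the minimax theorem, $x$ is optimal if and only if $(x,Q)$ is a saddle point for some $Q$.

Let $\mu(n)$ be the conditional probabilities of $Q$. Telescoping (2) gives
$$\mathcal L(x,Q)-\theta(0)=\sum_{n\text{ not a leaf}}Q(n)\Big(\sum_j\mu_j(n)\theta(n_j)-\min_{\mu\in\mathcal D}\sum_j\mu_j\theta(n_j)\Big).$$
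So $Q$ is a minimizer exactly when every $\mu(n)$ attains the minimum in (2).

The derivative of $\mathcal L$ in $x(n)$ is $Q(n)\big(\sum_j\mu_j(n)v(n_j)-v(n)\big)$, or $-Q(n)v(n)<0$ at a leaf. The constraints $u\ge0$ are slack, so the remaining conditions are the optimality conditions for $x\in[0,K]^{\mathcal N}$, where $\mathcal N$ is the set of nodes. ■

We now isolate the decision made at a single node. Let $w$ be a continuous nonincreasing function on $[0,K]$, which represents the value of stored water. For $y\in I$ and $x\in[0,K]$ with $x<y$, consider the conditions
$$x>0\Rightarrow\phi(y-x)\le w(x),\tag{4a}$$
$$x<K\Rightarrow\phi(y-x)\ge w(x).\tag{4b}$$

**Lemma 5** *Exactly one point $\xi(y)$ satisfies both conditions. Any $x$ satisfying (4a) is at most $\xi(y)$, and any $x$ satisfying (4b) is at least $\xi(y)$. Both $\xi(y)$ and $c(y)=y-\xi(y)$ are nondecreasing in $y$, and hence 1-Lipschitz.*

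**Proof.** The function $x\mapsto\phi(y-x)-w(x)$ is continuous and strictly increasing, and if $y\le K$ it tends to infinity as $x\uparrow y$. This gives the first two statements.

If $y'>y$, then $\xi(y)$ satisfies (4a) at $y'$, so $\xi(y)\le\xi(y')$. If equality holds, then $c(y')>c(y)$. Otherwise $\xi(y')>0$ and $\xi(y)<K$, and so
$$\phi(c(y'))\le w(\xi(y'))\le w(\xi(y))\le\phi(c(y)).\qquad■$$

For a probability vector $\mu$ we define the *$\mu$-plan* by backward recursion. Put $\xi_T=0$, and in every stage write $c_t(y)=y-\xi_t(y)$ and $p_t=\phi\circ c_t$. For $t<T$, let $\xi_t$ be given by Lemma 5 with
$$w(x)=\sum_j\mu_jp_{t+1}(x+\omega_j).$$
Each $p_t$ is continuous and nonincreasing. By induction $p_t\le\phi(\omega_1)$, since either $p_t(y)=\phi(y)$ or $p_t(y)\le w(\xi_t(y))$. Hence $c_t\ge\omega_1$. Superscripts $\pm$ will refer to the $\mu^\pm$-plans.

The *risk-averse planner* solves
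$$W_t(y)=\max_x\Big\{B(y-x)+\min_{\mu\in\mathcal D}\sum_j\mu_jW_{t+1}(x+\omega_j)\Big\},\qquad W_T=B.\tag{5}$$
When all agents have the risk set $\mathcal D$, this is the social planning problem of [11]. The *risk-seeking planner* solves (5) with the inner minimum replaced by a maximum.

**Lemma 6** *The $\mu^-$-plan is the unique optimal policy of the risk-averse planner, and the $\mu^+$-plan is that of the risk-seeking planner.*

**Proof.** Suppose that $W_{t+1}'=p^-_{t+1}$, as is true for $t+1=T$. Then $W_{t+1}$ is increasing and concave. By (1), the inner minimum in (5) is attained at $\mu^-$ for every $x$. So (4a) and (4b) are the optimality conditions for (5), and the envelope theorem gives $W_t'=p_t^-$. The other case is the same with $\mu^+$. ■

**Theorem 7** *Consider any risked equilibrium, with any receipts. At every node $n$ of stage $t$,*
$$\xi_t^+(y(n))\le x(n)\le\xi_t^-(y(n)),\qquad p_t^+(y(n))\le v(n)\le p_t^-(y(n)).$$
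*Moreover $x^+(n)\le x(n)\le x^-(n)$, where $x^\pm$ is the storage of the $\mu^\pm$-plan started from $y(0)$.*

**Proof.** The two displayed statements are equivalent, and they hold at the leaves. Suppose they hold at the children of $n$. If $x(n)>0$, then (3) and (1) give
$$\phi(y(n)-x(n))\le\sum_j\mu_j(n)\,p^-_{t+1}(x(n)+\omega_j)\le\sum_j\mu^-_j\,p^-_{t+1}(x(n)+\omega_j).$$
So $x(n)$ satisfies (4a) for the $\mu^-$-plan, and $x(n)\le\xi^-_t(y(n))$ by Lemma 5. The lower bound follows in the same way from (4b). Since $\xi_t^\pm$ is nondecreasing, the last statement follows by forward induction. ■

Suppose now that the generator does not trade risk, although it may have sold a fixed quantity $f\ge0$ forward in every stage. Ignoring constants, we have $F(n)=-f\pi(n)$, and its revenue in equilibrium is
$$R(u)=P(g(u))\,(g(u)-f).$$

**Theorem 8** *Let $F(n)=-f\pi(n)$.*

*(i) If $R$ is strictly decreasing on $I$, then the risk-seeking plan is the unique risked equilibrium.*

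*(ii) If $R$ is strictly increasing on $I$, then the risk-averse plan is the unique risked equilibrium.*

**Proof.** For (i), define $\Pi_T=R$ and
$$\Pi_t(y)=R(c_t^+(y))+\sum_j\mu_j^+\,\Pi_{t+1}(\xi_t^+(y)+\omega_j).$$
When $y$ increases, neither $c_t^+(y)$ nor $\xi_t^+(y)$ decreases, and at least one of them increases. By induction, every $\Pi_t$ is strictly decreasing on $I$. It follows from (1) that, for every $x$, the vector $\mu^+$ is the *only* minimizer of $\sum_j\mu_j\Pi_{t+1}(x+\omega_j)$ over $\mathcal D$.

Along the $\mu^+$-plan we therefore have $\theta(n)=\Pi_t(y(n))$, and the conditions of Lemma 4 hold with $\mu(n)=\mu^+$. So this plan is an equilibrium.

Conversely, take any equilibrium. We claim that $x(n)=\xi_t^+(y(n))$ and $\theta(n)=\Pi_t(y(n))$ at every node. This is true at the leaves. If it is true at the children of $n$, then Lemma 4 forces $\mu(n)=\mu^+$, and (3) becomes (4a) and (4b) for the $\mu^+$-plan. Lemma 5 and (2) then give the claim at $n$.

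For (ii), repeat the argument with the $\mu^-$-plan, for which $\Pi_t$ is strictly increasing. ■

When $f=0$, the hypothesis of (i) holds if residual demand has elasticity below one over the relevant outputs. The hypothesis of (ii) holds if the elasticity exceeds one, and also whenever $f\ge g(K+\omega_M)$.

The single generator may stand for many. Suppose that $g$ is strictly concave, and that the hydro sector consists of scaled copies of one firm, all with risk set $\mathcal D$. At given prices the firms solve scaled copies of one strictly concave problem. They therefore act in proportion, and Theorem 8 applies to their total.

## 3 Two-stage hydro-thermal examples

The examples of [11] have ten equally likely inflows, with $\lambda=0.2$ and $\alpha=0.1$. Thus
$$\mu^-=(0.28,0.08,\dots,0.08),\qquad\mu^+=(0.08,\dots,0.08,0.28).$$
They have linear demand and a terminal value for storage, so they do not satisfy our assumptions literally. However, their release bounds are inactive and the second-stage value of water decreases with inflow, so the first-stage argument of section 2 applies. Table 1 collects their results.

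| Example in [11] | Hydro's worst scenario | Storage in equilibrium | Storage in social plan |
|---|---|---|---|
| Initial storage 15 | 1 (driest) | 12.291 | 12.291 |
| Initial storage 10 | 5 | 7.580 | 7.710 |
| Initial storage 10, second demand curve | 10 (wettest) | 4.829 | 5.598 |

Table 1: First-stage storage without risk trading, from Tables 3–8 of [11].

In the first example the generator's payoff, including the terminal value, increases with inflow, and the market follows the risk-averse plan. The second example is an intermediate case.

In the third example the generator's worst case is $\mu^+$. The first-stage value of water is $5.004\,(1.5-0.03\times9.171)\approx6.13$. The second-stage values are $10/(x_j+0.1)$, where $x_j$ is the final storage, and their mean under $\mu^+$ is also $6.13$. The equilibrium in Table 8 of [11] is therefore the risk-seeking plan.

## 4 Storage in the long run

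We now compare the two plans when inflows are drawn from their true distribution $\nu$, which has mean $\bar\omega$ and variance $\sigma^2$. In this section $\pi$ without an argument is the circle constant.

**Assumption 9** *Assumption 1 holds, and the risk set is that of Example 1 with $0\le\lambda\le\lambda_0<1$. On $[\omega_1,\omega_M]$ the function $\phi$ is twice continuously differentiable with $\phi'<0$. Revenue $R$ is strictly decreasing on $[\omega_1,\infty)$.*

The last condition is used only to identify the $\mu^+$-plan with the market, by Theorem 8. We write $A\lesssim A'$ for $A\le CA'$, and $A\asymp A'$ when this holds in both directions. Constants, including those in $O(\cdot)$, depend on the inflow distribution, $\phi$, $\alpha$ and $\lambda_0$, but not on $\lambda$ or $K$. Throughout, $K$ exceeds a sufficiently large constant. We put
$$\varepsilon=\lambda+1/K,\qquad r(x)=1+\min(x,K-x).$$

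**The stationary rule.** Fix $\mu\in\{\mu^-,\nu,\mu^+\}$, with mean $a$ and variance $s^2$. By Lemma 5 and induction, $\xi_t$ is nondecreasing in the number $T-t$ of remaining stages. These rules are 1-Lipschitz, so they converge uniformly to a rule $\xi$ as $T-t\to\infty$. Put $c(y)=y-\xi(y)$ and $p=\phi\circ c$. In the limit, (4a) and (4b) hold with $w(x)=\sum_j\mu_jp(x+\omega_j)$. We claim that
$$\omega_1=c(\omega_1)\le c(y)\le c(K+\omega_M)=\omega_M.\tag{6}$$
Only the bound $c\le\omega_M$ needs proof. Suppose that the maximum of $c$ exceeds $\omega_M$, and let $y_0$ be the smallest point attaining it. Then $\xi(y_0)<K$ and $\xi(y_0)+\omega_j<y_0$ for all $j$. Hence $w(\xi(y_0))>p(y_0)$, which contradicts (4b).

Define
$$\ell(u)=\int_a^u(\phi(a)-\phi(z))\,dz,\qquad h(y)=\int_{\omega_1}^y\ell'(c(z))\,dz,\qquad H(x)=\sum_j\mu_jh(x+\omega_j).$$
These functions are convex, and $h'=\phi(a)-p$. Conditions (4a) and (4b) say that $\xi(y)$ minimizes $\ell(y-x)+H(x)$. By the envelope theorem the minimum has derivative $h'(y)$, so there is a constant $\gamma$ with
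$$h(y)+\gamma=\ell(c(y))+H(\xi(y)),\qquad y\in I.\tag{7}$$

If inflows $\omega$ have law $\eta$, then storage is the Markov chain $X'=\xi(Y)$, where $Y=X+\omega$. The chain has an invariant law because $\xi$ is continuous and $[0,K]$ is compact. We write $\mathbb E_\eta$ and $\mathbb P_\eta$ for its stationary version. Averaging (7) gives
$$\mathbb E_\eta\,\ell(c(Y))=\gamma+\mathbb E_\eta\sum_j(\eta_j-\mu_j)h(X+\omega_j).\tag{8}$$
In particular $\gamma=\mathbb E_\mu\ell(c(Y))$. This is positive, since otherwise $X$ would be a nondegenerate random walk confined to $[0,K]$.

The following estimates are proved in Appendix A.

**Lemma 10** *Let $\beta=-\phi'(a)$. For $x\in[0,K]$ and $y\in[x+\omega_1,x+\omega_M]$:*

*(i) $|a-c(y)|+1/K\asymp1/r(x)$;*

*(ii) $p(x+\omega_1)-p(x+\omega_M)\asymp r(x)^{-2}$;*

*(iii) $\gamma=\dfrac{\beta\pi^2s^4}{2K^2}\Big(1+O\Big(\dfrac{\log K}K\Big)\Big)$;*

*(iv) if $r(x)$ exceeds a suitable constant, then*
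$$a-c(y)=\frac{\pi s^2}K\cot\frac{\pi x}K+O\Big(\frac{\log r(x)}{r(x)^2}\Big).$$

We count the periods with an empty reservoir by means of the gap
$$e(y)=p(y)-w(\xi(y))$$
between the values of released and stored water. The gap is zero where $0<\xi<K$. It equals $\phi(y)-w(0)\ge0$ on the initial interval where $\xi=0$, and $\phi(y-K)-w(K)\le0$ on the final interval where $\xi=K$. So $e$ is nonincreasing. Let $e_+$ and $e_-$ denote its positive and negative parts. Stationarity of $p(Y)$ gives
$$\mathbb E_\eta\,e(Y)=\mathbb E_\eta\sum_j(\eta_j-\mu_j)\,p(X+\omega_j).\tag{9}$$

**Lemma 11** *Let $\mu,\eta\in\{\mu^-,\nu,\mu^+\}$.*

*(i) The invariant law is unique, and the chain converges to it from every state.*

*(ii) $\mathbb P_\eta(X=0)\asymp\mathbb E_\eta e_+(Y)$.*

*(iii) $\mathbb E_\eta\,r(X)^{-2}\lesssim\varepsilon^2$.*

*(iv) $\mathbb E_\mu e_+(Y)=\mathbb E_\mu e_-(Y)\asymp K^{-3}$.*

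**Proof.** By Lemma 10(ii) at $x=0$,
$$e(\omega_1)=p(\omega_1)-w(0)\ge\mu_M\,(p(\omega_1)-p(\omega_M))\gtrsim1.$$
If $\xi(y)>0$, then $p(y)\le w(0)=\phi(\omega_1)-e(\omega_1)$, so $c(y)-\omega_1\gtrsim1$. Each driest inflow therefore either leaves the reservoir empty or lowers it by a fixed amount. Doeblin's condition holds, which proves (i).

The function $e_+$ is bounded and vanishes unless $X'=0$. Also $\mathbb E_\eta e_+(Y)\ge\mathbb P_\eta(X=0)\,\eta_1e(\omega_1)$. This proves (ii).

For (iii), note that $|\eta_j-\mu_j|\le\lambda$ and that $\ell(u)\asymp(u-a)^2$ on $[\omega_1,\omega_M]$. By Lemma 10(i), the sum in (8) is $O(\lambda/r(X))$, and $r(X)^{-2}\lesssim\ell(c(Y))+K^{-2}$. Since $\gamma\lesssim K^{-2}$, we obtain
$$\mathbb E_\eta r(X)^{-2}\lesssim K^{-2}+\lambda\big(\mathbb E_\eta r(X)^{-2}\big)^{1/2},$$
and (iii) follows.

The equality in (iv) is (9) with $\eta=\mu$. To estimate the common value, write $\gamma(K)$ for $\gamma$. Run the rules for capacities $K$ and $\tilde K$ on the same inflows, of law $\mu$, in a jointly stationary version. Let $u_t$ and $\tilde u_t$ be the releases, and put $Z_t=\tilde X_t-X_t$, so that $\tilde u_t-u_t=Z_{t-1}-Z_t$. Convexity of $\ell$ and stationarity give
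$$\gamma(\tilde K)-\gamma(K)\ge\mathbb E\big[\ell'(u_t)(Z_{t-1}-Z_t)\big]=\mathbb E\big[Z_t\,(p(Y_t)-p(Y_{t+1}))\big]=\mathbb E\big[Z_t\,e(Y_t)\big].$$
If $e(Y_t)>0$, then $X_t=0$ and $Z_t\ge0$. If $e(Y_t)<0$, then $X_t=K$ and $Z_t\le\tilde K-K$. Hence
$$\gamma(\tilde K)-\gamma(K)\ge-(\tilde K-K)\,\mathbb E_\mu e_-(Y).$$
Taking $\tilde K=2K$ and $\tilde K=K/2$, and applying Lemma 10(iii), we obtain (iv). ■

Let $X^+$ denote the stationary storage of the market, and $X^-$ that of the risk-averse plan, both under the true inflow law $\nu$.

**Theorem 12** *Under Assumption 9, there is a constant $C$ such that, for all sufficiently large $K$ and all $\lambda\in[0,\lambda_0]$,*
$$\mathbb P(X^+=0)\asymp\Big(\lambda+\frac1K\Big)^3,\qquad\mathbb EX^+\lesssim\Big(\lambda+\frac1K\Big)^{-1},$$
$$\mathbb P(X^-=0)\lesssim\min\{K^{-3},e^{-\lambda K/C}\},\qquad\mathbb E[K-X^-]\lesssim\Big(\lambda+\frac1K\Big)^{-1}.$$

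**Proof.** First take $\mu=\mu^+$. Since $\nu\preceq\mu$ and $\xi$ is nondecreasing, a monotone coupling shows that $Y$ is stochastically smaller under $\nu$ than under $\mu$. Since $e$ is nonincreasing, Lemma 11(iv) gives
$$\mathbb E_\nu e_+(Y)\gtrsim K^{-3},\qquad\mathbb E_\nu e_-(Y)\lesssim K^{-3}.$$
By (9), (1), Example 1 and Lemma 10(ii),
$$\mathbb E_\nu e_+(Y)-\mathbb E_\nu e_-(Y)\asymp\lambda\,\mathbb E_\nu r(X)^{-2}.$$

In stationarity the mean release is $\bar\omega$, so Lemma 10(i) gives
$$\lambda d_+=\mathbb E_\nu[a-c(Y)]\lesssim\mathbb E_\nu r(X)^{-1}.$$
Also $r(X)^{-1}\gtrsim1/K$. Jensen's inequality and Lemma 11(iii) now give $\mathbb E_\nu r(X)^{-2}\asymp\varepsilon^2$. Therefore
$$\mathbb E_\nu e_+(Y)\asymp K^{-3}+\lambda\varepsilon^2\asymp\varepsilon^3,$$
and the first claim follows from Lemma 11(ii).

For the mean we use Kingman's argument [9]. Let $C_1$ be a large constant. If $\lambda K\le C_1$, the bound $X^+\le K$ suffices. Otherwise put $y_0=a+C_1/(2\lambda)$. By Lemma 10(i), $c(y_0)\ge\bar\omega+\lambda d_+/2$ when $C_1$ is large enough.

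Let $U=(Y-y_0)_+$, and use primes for the next stage. Since $c$ and $\xi$ are nondecreasing,
$$U'\le(U+\omega'-c(y_0))_+.$$
Squaring and taking stationary expectations gives $\mathbb EU\le\Delta^2/(\lambda d_+)$, where $\Delta=\omega_M-\omega_1$. Hence $\mathbb EX^+\lesssim1/\lambda$. The bound on $\mathbb E[K-X^-]$ follows in the same way, with $\mu=\mu^-$, $y_0=K+a-C_1/(2\lambda)$ and $U=(y_0-Y)_+$.

Finally, take $\mu=\mu^-$. The coupling is now reversed, so $\mathbb E_\nu e_+(Y)\lesssim K^{-3}$ and $\mathbb P(X^-=0)\lesssim K^{-3}$.

For the exponential bound let $\lambda>0$, and put $y_0=a+K/4$ and $U=(y_0-Y)_+$. Lemma 10(iv) gives $c(y_0)\le a$, and so $U'\le(U+a-\omega')_+$. Thus $U$ is stochastically dominated by the maximum of a random walk whose steps have mean $-\lambda d_-$ and range $\Delta$. Hoeffding's lemma and the maximal inequality for supermartingales give
$$\mathbb P(U\ge z)\le\exp(-8\lambda d_-z/\Delta^2).$$
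If $X'=0$, then $Y\le\omega_M$ by (6), so $U\ge K/4-\Delta$. This completes the proof. ■

The distribution of storage has a limit that does not depend on the demand curve. In this limit the market and the planner have the same form, with the two ends of the reservoir exchanged.

**Theorem 13** *Under Assumption 9, let $\lambda\to0$ and $K\to\infty$.*

*(i) If $\lambda K\to\chi<\infty$, then $X^\pm/K$ converges in distribution to the law on $(0,1)$ with density proportional to*
$$\sin^2(\pi z)\,\exp(\mp2\chi d_\pm z/\sigma^2).$$

*(ii) If $\lambda K\to\infty$, then both $2\lambda d_+X^+/\sigma^2$ and $2\lambda d_-(K-X^-)/\sigma^2$ converge in distribution to the law on $(0,\infty)$ with density $\tfrac12z^2e^{-z}$.*

**Proof.** Consider $X^+$. Put $L=K$ in case (i) and $L=\sigma^2/(2\lambda d_+)$ in case (ii), so that $L\varepsilon\asymp1$. Let $\psi$ be the claimed density and let $Z=Y/L$, which differs from $X^+/L$ by $O(1/L)$.

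The laws of $Z$ are tight by Theorem 12. By Lemma 11(iii), $\mathbb E(L/r(X))^2\lesssim1$, so every limit point is concentrated on the open interval in the statement. Lemma 10(iv), together with $a=\bar\omega+\lambda d_+$ and $s^2\to\sigma^2$, gives
$$L\big(\bar\omega-c(Lz)\big)\to\frac{\sigma^2}2\,\frac{\psi'(z)}{\psi(z)}$$
uniformly on compact subsets of that interval.

Let $G$ be smooth with compact support in the interval, and let $\Phi'=G$. Since $Y'-Y=\omega'-c(Y)$ is bounded, stationarity and Taylor's formula give
$$0=L^2\,\mathbb E[\Phi(Z')-\Phi(Z)]=\mathbb E\Big[L(\bar\omega-c(Y))\,G(Z)+\tfrac12\big(\sigma^2+(\bar\omega-c(Y))^2\big)G'(Z)\Big]+O(1/L).$$
Every limit point $m$ therefore satisfies $\int(\psi G)'\,\psi^{-1}\,dm=0$ for all such $G$. So $\psi^{-1}m$ has zero distributional derivative, and $m$ has density proportional to $\psi$.

The same argument applies to $K-X^-$, with $d_-$ in place of $d_+$, because $-\cot(\pi x/K)=\cot(\pi(K-x)/K)$. ■

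We lastly measure welfare with the risk measure itself. Let $\mathcal W^\mu$ be the long-run nested risk-adjusted welfare per stage of the stationary rule for $\mu$. Since $c$ and $\xi$ are nondecreasing, the welfare still to come is nondecreasing in $y$. The worst case at every node is therefore $\mu^-$, and $\mathcal W^\mu=\mathbb E_{\mu^-}B(c(Y))$.

**Theorem 14** *Under Assumption 9, let $\lambda\to0$ with $\lambda K$ bounded away from zero. Then*
$$\mathcal W^{\mu^-}-\mathcal W^{\mu^+}\sim\tfrac12|\phi'(\bar\omega)|\,(d_++d_-)^2\lambda^2,\qquad\mathcal W^{\mu^-}-\mathcal W^{\nu}\sim\tfrac12|\phi'(\bar\omega)|\,d_-^2\lambda^2.$$
*In particular, for symmetric inflows the market loses asymptotically four times as much as risk-neutral dispatch.*

**Proof.** Take $\eta=\mu^-$, with mean $a'$, and put $\delta=a-a'=O(\lambda)$. We have $B(u)=B(a)+\phi(a)(u-a)-\ell(u)$ and $\mathbb E_\eta c(Y)=a'$. Hence
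$$\mathcal W^\mu=B(a')+\ell(a')-\mathbb E_\eta\ell(c(Y)).$$
By Lemma 10(ii), the sum in (8) equals $-\delta h'(Y)+O(\lambda r(X)^{-2})$. By Lemma 10(i), $h'(Y)=\beta(c(Y)-a)+O(r(X)^{-2})$. Lemma 11(iii) then gives
$$\mathbb E_\eta\ell(c(Y))=\gamma+\beta\delta^2+O(\lambda\varepsilon^2).$$
Since $\ell(a')=\beta\delta^2/2+O(\lambda^3)$, we obtain
$$\mathcal W^\mu=B(a')-\gamma-\tfrac12\beta\delta^2+O(\lambda\varepsilon^2).$$
By Lemma 10(iii), the values of $\gamma$ for the three choices of $\mu$ differ by $O(\lambda K^{-2}+K^{-3}\log K)$. All the error terms are $o(\lambda^2)$. It remains to substitute $\delta=0$, $\lambda d_-$ and $\lambda(d_++d_-)$. ■

## 5 An example with many reservoirs

The arguments above use the ordering of a single storage level. For isoelastic demand, the risk-seeking plan is an equilibrium without any such ordering.

Consider any finite scenario tree, with node-dependent compact convex risk sets of strictly positive vectors. Define $\mathcal Q$ as in the proof of Lemma 4. One unhedged price-taking generator operates a river system. Its feasible output processes $q=(q(n))$ form a compact convex set $\mathcal F$ of nonnegative vectors that contains a strictly positive one.

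**Proposition 15** *Let $P(q)=q^{-k}$ with $k>1$, so that welfare is $b(q)=-q^{1-k}/(k-1)$, with $b(0)=-\infty$. If $(q,Q)$ maximizes $\sum_nQ(n)b(q(n))$ over $\mathcal F\times\mathcal Q$, then $q$ is a risked equilibrium at the prices $\pi(n)=P(q(n))$. Such a maximizer exists.*

**Proof.** The objective is upper semicontinuous on a compact set, so a maximizer exists, and it has $q>0$. Optimality in $q$ implies that $q$ maximizes $\sum_nQ(n)\pi(n)q'(n)$ over $q'\in\mathcal F$. Since $\pi(n)q(n)=-(k-1)b(q(n))$, optimality in $Q$ implies that $Q$ minimizes the expected revenue of $q$ over $\mathcal Q$. So $(q,Q)$ is a saddle point of the generator's problem. ■

## 6 Conclusions

An unhedged generator facing inelastic demand is hurt by wet seasons, and it guards against them by releasing water early. In the one-reservoir model this has an exact description: the market follows the plan that is best under the wettest distribution in the risk set. Enlarging the reservoir beyond order $1/\lambda$ does not reduce the order of the frequency with which it runs dry. Completing the market for risk makes that frequency exponentially small in $\lambda K$.

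For a regulator, Theorem 7 gives a test that needs no information about contracts. Within the model, a price above that of the risk-averse plan, at the observed water level, cannot be explained by the generator's risk set or by missing instruments.

The results have limits. Sections 2 and 4 assume stagewise independent inflows and no spill or turbine bounds, and section 4 concerns the limit of the finite-horizon rules. When revenue is not monotone we prove only the bounds of Theorem 7. For several reservoirs we prove only Proposition 15, which says nothing about uniqueness or long-run storage.

## A Estimates for the stationary rule

We prove Lemma 10 by showing that a smoothed water value satisfies a Riccati equation up to a small error. All entries of $\mu$ are at least $(1-\lambda_0)\min_j\nu_j$, so the constants below are uniform in $\mu$. Write $I_x=[x+\omega_1,x+\omega_M]$ and $\Delta=\omega_M-\omega_1$, and put
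$$J(x)=H(x)-h(x+a),\qquad\Lambda(u)=\ell'(u)(u-a)-\ell(u),\qquad S(y)=\sqrt\gamma+|h'(y)|.$$
On $[\omega_1,\omega_M]$ we have $|\ell'(u)|\asymp|u-a|$ and $\Lambda(u)\asymp(u-a)^2$, as well as
$$\Lambda(u)=\ell'(u)^2/(2\beta)+O(|u-a|^3).$$
Hence $\gamma+\Lambda(c(y))\asymp S(y)^2$ and $S\lesssim1$.

**Step 1: an exact relation.** Let $y\in I$, $x=\xi(y)$ and $u=c(y)$. Convexity gives $h(x+a)\ge h(y)+\ell'(u)(a-u)$. Together with (7), this yields
$$J(\xi(y))\le\gamma+\Lambda(c(y)).\tag{10}$$

Next let $x\in[0,K]$ be arbitrary, and put $u=c(x+a)$ and $x'=\xi(x+a)$, so that $x-x'=u-a$. Conditions (4a) and (4b) give $(H'(x')-\ell'(u))(x-x')\ge0$. By convexity, $H(x)\ge H(x')+\ell'(u)(u-a)$. Using (7) at $x+a$, we obtain
$$J(x)\ge\gamma+\Lambda(c(x+a)).$$

By (6), every $x\in[0,K]$ equals $\xi(y)$ for some $y\in I_x$. The intermediate value theorem therefore gives
$$J(x)=\gamma+\Lambda(c(y_x))\quad\text{for some }y_x\in I_x.\tag{11}$$

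**Step 2: $S$ is comparable at nearby points.** The function $h'$ is nondecreasing and uniformly Lipschitz. Taylor's formula gives
$$J(x)=\int_{\omega_1}^{\omega_M}\kappa(z)h''(x+z)\,dz,\qquad\kappa(z)=\sum_j\mu_j(\omega_j-z)_+-(a-z)_+.$$
Here $\int\kappa=s^2/2$ and $\kappa(z)\gtrsim\min(z-\omega_1,\omega_M-z)$. Let $O_x=h'(x+\omega_M)-h'(x+\omega_1)$ be the oscillation of $h'$ on $I_x$. Then
$$O_x^2\lesssim J(x)\lesssim O_x.\tag{12}$$
For the first inequality, remove from each end of $I_x$ a piece whose length is a small multiple of $O_x$. Since $h''$ is bounded, the rest carries at least half of the oscillation, and $\kappa\gtrsim O_x$ there.

By (10) and (12), $O_{\xi(y)}\lesssim S(y)$. Put $\Delta_0=\frac12\min(a-\omega_1,\omega_M-a)$. If $|c(y)-a|\le\Delta_0$, then $I_{\xi(y)}$ contains $[y-\Delta_0,y+\Delta_0]$. If not, then $S(y)\asymp1$. In both cases $S(y')\lesssim S(y)$ for all $y'\in I$ with $|y'-y|\le\Delta_0$. By iteration, $S$ changes by at most a constant factor over any bounded distance.

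Write $S_x=S(x+a)$. By (11) and (6), we conclude that
$$J(x)\asymp S_x^2,\qquad S_0\asymp S_K\asymp1.$$

**Step 3: the Riccati equation.** Define
$$q(x)=\frac2{s^2}\int_{\omega_1}^{\omega_M}\kappa(z)h'(x+z)\,dz.$$
This is an average of $h'$ over $I_x$, and $q'(x)=2J(x)/s^2\asymp S_x^2$.

For $\Delta\le x\le K-\Delta$, monotonicity of $h'$ gives $O_x\le q(x+\Delta)-q(x-\Delta)\lesssim S_x^2$. For the remaining $x$ we have $S_x\asymp1$. Together with (12), this shows that
$$O_x\asymp S_x^2\quad\text{for all }x\in[0,K].\tag{13}$$
In particular $h'(y)=q(x)+O(S_x^2)$ on $I_x$.

Put $b=-q/\beta$ and $k=\sqrt{2\gamma/\beta}$. Then (11) gives
$$-s^2b'(x)=k^2+b(x)^2+O(S_x^3),\tag{14}$$
and for $y\in I_x$ we have
$$a-c(y)=b(x)+O(S_x^2).\tag{15}$$

**Step 4: integration.** Since $q$ is bounded, $\int_0^KS_x^2\,dx\lesssim1$. In particular $\gamma\lesssim1/K$. Fix a small constant $S_*<\min(S_0,S_K)$. Take $K$ so large that $\sqrt\gamma\le S_*/2$ and that $S_x\le S_*$ for some $x$.

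Because $h'$ is monotone, the set $\{x:S_x\le S_*\}$ is an interval $[x_-,x_+]$. The integral bound gives $x_-\lesssim1$ and $K-x_+\lesssim1$. At the endpoints,
$$h'(x_-+a)\le-S_*/2,\qquad h'(x_++a)\ge S_*/2.$$
If $S_*$ is small enough, then on $[x_-,x_+]$ we have $k+|b(x)|\asymp S_x$, and the error in (14) is at most $\frac12(k^2+b^2)$. Also $b(x_-)\asymp1\asymp-b(x_+)$.

On this interval write $b=k\cot\vartheta$ with $\vartheta\in(0,\pi)$. Then $S_x\asymp k/\sin\vartheta(x)$, and (14) becomes
$$\vartheta'(x)=\frac k{s^2}\big(1+O(S_x)\big),\qquad\vartheta(x_-)\asymp k\asymp\pi-\vartheta(x_+),\tag{16}$$
where the factor in parentheses lies between $\frac12$ and $\frac32$.

Integrating (16) gives $k\asymp1/K$, and then
$$\vartheta(x)\asymp(1+x)/K,\qquad\pi-\vartheta(x)\asymp(1+K-x)/K.$$
Hence $S_x\asymp1/r(x)$. This also holds outside $[x_-,x_+]$, where both sides are of order one. Since $\sqrt\gamma\asymp1/K$, we obtain (i), and (13) gives (ii).

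Now integrate (16) again, using the bound $O(1/r(x))$ for the error. Integration over the whole interval gives
$$k=\frac{\pi s^2}K\Big(1+O\Big(\frac{\log K}K\Big)\Big),$$
which is (iii). Integration from the nearer endpoint gives
$$\vartheta(x)=\frac{\pi x}K+O\Big(\frac{\log(1+r(x))}K\Big).$$

When $r(x)$ exceeds a suitable constant, the derivative of $\cot$ between $\vartheta(x)$ and $\pi x/K$ is $O(K^2/r(x)^2)$. Therefore
$$b(x)=k\cot\vartheta(x)=\frac{\pi s^2}K\cot\frac{\pi x}K+O\Big(\frac{\log r(x)}{r(x)^2}\Big),$$
and (iv) follows from (15). ■
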